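\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\pr}{\mathrm{pr}}

\title{Bounded width and near-unanimity sandwiches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Promise Constraint Satisfaction Problem $\PCSP(\A,\B)$ reduces to $\CSP(\C)$ whenever there are homomorphisms $\A\to\C\to\B$. Affine sandwiches $\C$ may have to be arbitrarily large, even for Boolean $\A$ and $\B$. We show that this cannot happen for sandwiches of bounded width. If finite structures $\A,\B$ with $|A|=n$ sandwich a finite structure of bounded width, then they sandwich one of size at most $2^{2^{3n^2}}$, and it is decidable whether they do. A bound in terms of $n$ must be doubly exponential, and for $n=2$ the optimal bound is $4$. In contrast, for a fixed $\A$ of size $3$ it is undecidable whether $\A$ and a given finite $\B$ sandwich a structure with a near-unanimity polymorphism of some arity. The least size of such a sandwich has no computable bound.
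\end{abstract}

\maketitle

\section{Introduction}

All structures in this paper are relational and of finite type. The Constraint Satisfaction Problem $\CSP(\A)$ asks whether a given finite structure $\X$ has a homomorphism to $\A$. Its promise version~\cite{BG} depends on two structures with $\A\to\B$:
\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{$\PCSP(\A,\B)$}\\
Input: & a finite $\X$ for which $\X\to\A$ or $\X\not\to\B$\\
Output: & which of the two holds
\end{tabular}
\end{center}
If $\A\to\C\to\B$, then $\A$ and $\B$ \emph{sandwich} $\C$, and every algorithm for $\CSP(\C)$ solves $\PCSP(\A,\B)$.

Tractable sandwiches can be much larger than the template. Assuming $\mathrm{P}\neq\mathrm{NP}$, Barto~\cite{Ba19} found Boolean $\A,\B$ that require an infinite one. Deng, El Sai, Manders, Mayr, Nakkirt and Sparks~\cite{DEM} found Boolean $\A,\B$ whose smallest tractable sandwich has size $3$, and Kazda, Mayr and Zhuk~\cite{KMZ} replaced $3$ by any prime. In all these examples the tractable sandwich is a system of linear equations.

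For other kinds of sandwiches, \cite[Section 3]{DEM} contains two observations in the opposite direction. A sandwich with a conservative polymorphism can be cut down to size $|A|$, and so can a sandwich with a majority polymorphism if $|A|=2$. Both proofs restrict $\C$ to the image of $A$. This fails as soon as that image is not closed under the polymorphism, for example for majority operations and $|A|=3$.

The finite structures that cannot encode linear equations are exactly those of \emph{bounded width}, that is, those whose $\CSP$ is solved by checking local consistency~\cite{BK,LZ07}. They include all finite structures with a semilattice, majority or near-unanimity polymorphism. So the two halves of~\cite{DEM} suggest the following \textbf{question}:
\begin{quote}
Are large sandwiches needed only for linear equations? That is, if $\A,\B$ sandwich a finite structure of bounded width, do they sandwich one whose size is bounded in terms of $|A|$?
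\end{quote}
The answer is yes. For every finite $\A$ we construct a structure $\HH(\A)$ of bounded width and size at most $2^{2^{3|A|^2}}$ that is least, in the homomorphism order, among the finite structures of bounded width above $\A$ (Theorem~\ref{thm:hull}). Hence $\A,\B$ sandwich a finite structure of bounded width iff $\HH(\A)\to\B$, and for finite $\B$ this is decidable.

The usual polymorphism test for bounded width does not give such a procedure. Larrauri~\cite[Theorem 1.2]{La} proved that it is undecidable whether there are weak near-unanimity polymorphisms from $\A$ to $\B$ of all arities $\geq 3$, already for $|A|\leq 3$. Note also that our result concerns finite sandwiches. There are $\PCSP$s that are solved by local consistency but have no finite tractable sandwich~\cite{Mo}.

In Section~\ref{sec:sharp} we show that a doubly exponential bound is necessary and that the optimal bound for Boolean $\A$ is $4$. In Section~\ref{sec:nu} we require a near-unanimity polymorphism, of any arity, in place of bounded width. Then the answer is reversed. For a fixed $\A$ of size $3$ the existence of a sandwich is undecidable, and its size has no computable bound (Theorem~\ref{thm:nu}).

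The closest earlier work is due to Brady. His theorem on intersecting families~\cite[Theorem 6]{Br19} essentially contains the Boolean case of Theorem~\ref{thm:hull}\eqref{it:least}, and his stable subalgebras~\cite{Br22} are our main algebraic tool.

\section{Bounded width sandwiches}

An operation $w$ is a \emph{weak near-unanimity} operation (WNU) if $w(x,\dots,x,y,x,\dots,x)$ does not depend on the position of $y$. We say that a finite idempotent algebra has \emph{bounded width} if it has WNU term operations of all sufficiently large arities. A finite structure with idempotent WNU polymorphisms of all arities $\geq3$ has bounded width. Conversely, the idempotent polymorphisms of a finite core of bounded width form an algebra of bounded width. See~\cite{BK,LZ07} and~\cite[Proposition 1]{Br19}.

\begin{theorem}\label{thm:hull}
From a finite structure $\A$ of size $n\geq 2$ one can compute a structure $\HH(\A)$ such that
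\begin{enumerate}
\item\label{it:size} $\A\to\HH(\A)$, and $\HH(\A)$ has at most $2^{2^{3n^2}}$ elements,
\item\label{it:bw} $\HH(\A)$ has bounded width,
\item\label{it:least} $\HH(\A)\to\C$ for every finite $\C$ of bounded width with $\A\to\C$.
\end{enumerate}
\end{theorem}

We first define $\HH(\A)$. Informally, its elements record finitely many comparisons of the kind that one could make with a generic probability distribution on $A$. The comparisons need not come from an actual distribution.

A \emph{list} in a finite set $S$ is a tuple $\vec U=(U_1,\dots,U_r)$ of subsets of $S$ with $1\leq r\leq 2n$. Complements $\vec U^c$, inclusions, intersections, images and preimages of lists are taken entrywise. A list is \emph{balanced} if $\vec U^c$ is a rearrangement of $\vec U$. A \emph{scale} $t$ on a finite set $D$ consists of
\begin{itemize}
\item a nonempty set $S_t\subseteq D$, its \emph{support},
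\item for each partition of $S_t$, a linear order on the set of its blocks,
\item a function $\sigma_t$ from the lists in $S_t$ to $\{-1,0,1\}$,
\end{itemize}
subject to the following conditions:
\begin{itemize}
\item[(a)] $\sigma_t$ is invariant under rearrangement, and $\sigma_t(\vec U^c)=-\sigma_t(\vec U)$,
\item[(b)] $\sigma_t(\vec U)=0$ only if $\vec U$ is balanced,
\item[(c)] $\vec U\subseteq\vec V$ implies $\sigma_t(\vec U)\leq\sigma_t(\vec V)$.
\end{itemize}
The orders for different partitions need not be related to each other or to $\sigma_t$. Let $M(D)$ be the finite set of scales on $D$.

For $\pi\colon D\to D'$ and $t\in M(D)$, let $t^\pi$ have support $\pi(S_t)$, and let it order each partition and evaluate each list in the way that $t$ treats its preimage in $S_t$. Taking preimages embeds the Boolean algebra of subsets of $\pi(S_t)$ into that of $S_t$. Hence $t^\pi\in M(D')$. Clearly $(t^\pi)^\rho=t^{\rho\pi}$.

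Let $\HH(\A)$ have domain $M(A)$ and, for each $k$-ary relation symbol $R$, the relation
\[ R^{\HH(\A)} := \{ (u^{\pr_1},\dots,u^{\pr_k}) \ :\ u\in M(R^\A) \}, \]
where $\pr_i\colon R^\A\to A$ is the $i$-th projection. In the language of~\cite{BBKO}, this is the free structure of the minion $M$ generated by $\A$.

For part~\eqref{it:least} we need the following result of Brady.

\begin{theorem}[{\cite[Definition 3.15.1, Proposition 3.15.5, Theorem 3.15.6]{Br22}}]\label{thm:stable}
Let $\mathcal V$ be the pseudovariety generated by a finite idempotent algebra of bounded width. One can declare certain nonempty subuniverses of the algebras in $\mathcal V$ to be \emph{stable} so that the following hold.
\begin{itemize}
\item[(S1)] Each algebra is stable in itself, and each stable subuniverse contains an element $a$ such that $\{a\}$ is stable.
\item[(S2)] Images and preimages of stable subuniverses under surjective homomorphisms are stable.
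\item[(S3)] If stable subuniverses of an algebra intersect pairwise, then their intersection is nonempty and stable.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
For~\eqref{it:size}, note that there is exactly one scale $\delta_a$ with support $\{a\}$. Indeed, by (a)--(c), a list with $i$ entries $\{a\}$ and $j$ empty entries must receive the sign of $i-j$. Since $\delta_a^\pi=\delta_{\pi(a)}$, the map $a\mapsto\delta_a$ is a homomorphism $\A\to\HH(\A)$. Counting supports, orders and functions yields
\[ |M(A)| \leq 2^n\cdot (n!)^{n^n}\cdot 3^{2n\cdot 2^{2n^2}} \leq 2^{2^{3n^2}}. \]

For~\eqref{it:bw}, let $m\geq3$. Fix real numbers $c_1,\dots,c_m\in(1,2)$ that are linearly independent over $\mathbb Q$. Given $t_1,\dots,t_m\in M(D)$ with supports $S_1,\dots,S_m$, we define a scale $t=w(t_1,\dots,t_m)$ with support $S:=S_1\cup\dots\cup S_m$.

For a partition of $S$, let $\lambda_i$ be the sequence of the blocks that meet $S_i$, in the order that $t_i$ gives to their intersections with $S_i$. Let $\lambda_0$ be the sequence that occurs more than $m/2$ times among $\lambda_1,\dots,\lambda_m$, or the empty sequence if there is none. Order the blocks by their first occurrence in the concatenation $\lambda_0\lambda_1\cdots\lambda_m$.

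For a list $\vec U$ in $S$, put
\[ s(\vec U) := \sum_{i=1}^m c_i\,\sigma_{t_i}(\vec U\cap S_i). \]
If $s(\vec U)\neq0$, let $\sigma_t(\vec U)$ be its sign. Otherwise consider the atoms of the Boolean algebra generated by the entries of $\vec U$. They form a partition of $S$, which we have just ordered. So each entry of $\vec U$ or $\vec U^c$ is described by a binary word with one letter per atom. Sort the words for $\vec U$, and sort those for $\vec U^c$. Let $\sigma_t(\vec U)$ be $1$, $0$ or $-1$ according to whether the first sorted sequence is lexicographically greater than, equal to or smaller than the second.

Conditions (a) and (b) are clear. For (c), let $\vec U\subseteq\vec V$ have length $r$. Since $s(\vec U)\leq s(\vec V)$, only the case $s(\vec U)=s(\vec V)=0$ needs attention. By linear independence all summands then vanish, so $\vec U\cap S_i$ and $\vec V\cap S_i$ are balanced for each $i$. In both lists the sizes of the entries add up to $r|S_i|/2$. Hence $\vec U\cap S_i=\vec V\cap S_i$ for all $i$, and $\vec U=\vec V$. Thus $t$ is a scale.

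Every step of the construction commutes with taking preimages, so
\[ w(t_1,\dots,t_m)^\pi = w(t_1^\pi,\dots,t_m^\pi) \]
for all maps $\pi$. Therefore $w$ is a polymorphism of $\HH(\A)$, and it is clearly idempotent.

Suppose one argument of $w$ is $y$ and all others are $x$. Then each partition is ordered by taking the sequence for $x$ followed by the remaining blocks of the sequence for $y$. Each $c_i$ is smaller than the sum of the others. So $s(\vec U)$ has sign $\sigma_x(\vec U\cap S_x)$ if this is nonzero, and sign $\sigma_y(\vec U\cap S_y)$ otherwise. None of this depends on the position of $y$. Hence $w$ is a WNU, and~\eqref{it:bw} follows.

For~\eqref{it:least}, let $f\colon\A\to\C$. We may replace $\C$ by its core and apply Theorem~\ref{thm:stable} to its algebra of idempotent polymorphisms. For a finite nonempty set $S$, the idempotent polymorphisms $\C^S\to\C$ form a subalgebra $F(S)$ of a finite power of this algebra. A map $\pi\colon S\to S'$ induces a homomorphism
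\[ \pi_*\colon F(S)\to F(S'),\quad (\pi_*\varphi)(x) := \varphi(x\circ\pi), \]
which is surjective if $\pi$ is.

We form a finite directed multigraph whose vertex set is the disjoint union of $M(A)$ and the sets $M(R^\A)$. For each $u\in M(R^\A)$ and each coordinate $i$ there is an edge from $u$ to $t=u^{\pr_i}$, labelled by the surjection $\pr_i\colon S_u\to S_t$. A \emph{walk} may use edges in either direction. We write $p+q$ for the concatenation of walks and $-p$ for the reverse of $p$.

Let $p$ be a walk through the vertices $t_0,\dots,t_\ell$. A sequence of elements $s_i\in S_{t_i}$ \emph{follows} $p$ if at each step the label $\pi$ of the edge maps the entry at its tail to the entry at its head. The same term applies to sequences of elements of the algebras $F(S_{t_i})$, with $\pi_*$ in place of $\pi$. Let $E_p\subseteq S_{t_0}\times S_{t_\ell}$ consist of the pairs $(s_0,s_\ell)$ from sequences that follow $p$. Both projections of $E_p$ are surjective. We write $UE_p$ for the image of a set or list $U$ under $E_p$.

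\medskip
\textbf{Claim 1.} \emph{Let $p$ be a walk from $t$ to $t'$. Then $\sigma_t(\vec U)\leq\sigma_{t'}(\vec UE_p)$ for every list $\vec U$ in $S_t$. If $P_1<\dots<P_j$ is a partition of $S_t$, ordered by $t$, and the sets $P_iE_p$ are pairwise disjoint, then $P_1E_p<\dots<P_jE_p$ is a partition of $S_{t'}$, ordered by $t'$.}

A step against an edge takes preimages, which preserves the value of a list. A step along an edge with label $\pi$ does not decrease the value, by (c) and $\vec U\subseteq\pi^{-1}\pi(\vec U)$. For the second assertion, the images of the $P_i$ cover the support at every vertex of $p$. They are disjoint there because they are disjoint at the end. So on each edge the partition at the tail is, block by block, the preimage of the partition at the head, and the orders agree. This proves Claim~1.

\medskip
Let $X_t$ be the set of $a\in F(S_t)$ for which $\{a\}$ is stable. Call the intersection of $X_t$ with a stable subuniverse \emph{convex}. By (S1), convex sets are nonempty, and $X_t$ and its singletons are convex. By (S3), pairwise intersecting convex sets have a convex intersection.

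For an edge from $u$ to $t$ with label $\pi$ and a stable $Q\subseteq F(S_u)$, we have
\[ \pi_*(Q\cap X_u)=\pi_*(Q)\cap X_t. \]
Here $\subseteq$ follows from (S2). Conversely, for $b\in\pi_*(Q)\cap X_t$ the set $Q\cap\pi_*^{-1}(b)$ is stable and so meets $X_u$. Thus $\pi_*$ restricts to a surjection $X_u\to X_t$ under which images and preimages of convex sets are convex.

A \emph{system} is a family of convex sets $K_t\subseteq X_t$ with $\pi_*(K_u)=K_t$ for every edge as above. The sets $X_t$ form a system. We fix a system $(K_t)$ that is minimal under inclusion.

For $I\subseteq K_t$ and a walk $p$ from $t$, let $I+p$ be the set of last entries of the sequences that start in $I$, follow $p$, and stay in the sets of the system. If $I$ is convex, then so is $I+p$. Moreover, $I+p$ meets $J$ iff $I$ meets $J-p$.

\medskip
\textbf{Claim 2.} \emph{If $p$ is a closed walk at $t$ and $E_p$ is reflexive, then $I\subseteq I+p$ for all $I\subseteq K_t$.}

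Let $a\in K_t$, and let $p$ pass through $t=t_0,\dots,t_\ell=t$. For each $s\in S_t$ choose a sequence $s=\rho_0(s),\dots,\rho_\ell(s)=s$ that follows $p$. Then the elements $a_i:=(\rho_i)_*(a)$ follow $p$ from $a$ to $a$. We move this sequence into the system one entry at a time.

Suppose $a_0,\dots,a_{i-1}$ already lie in the system and $i<\ell$. In $F(S_{t_i})$, let $Q_1$ be the set of elements that can come after $a_{i-1}$ in the $i$-th step. Let $Q_2$ be the set of elements from which the rest of $p$ can be followed to $a$, not necessarily within the system. Both are stable by (S2), and both contain $a_i$. Both meet $K_{t_i}$ by the definition of a system. By (S3) and (S1), $Q_1\cap Q_2$ meets $K_{t_i}$. So we can choose $a_i,\dots,a_{\ell-1}$ anew with $a_i\in K_{t_i}$. Claim~2 follows by induction.

\medskip
The next step uses a propagation argument in the style of~\cite{BK} and~\cite[Section 3.15]{Br22}.

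\medskip
\textbf{Claim 3.} \emph{If $|K_t|>1$, then there is a convex $I\subsetneq K_t$ such that}
\begin{itemize}
\item[(i)] \emph{for every closed walk $p$ at $t$ with $I+p\neq K_t$ there is a closed walk $q$ at $t$ with $I+p+q=I$,}
\item[(ii)] \emph{there is a closed walk $p$ at $t$ with $I\cap(I+p)=\emptyset$.}
\end{itemize}

Quasi-order the proper convex subsets of $K_t$ by reachability along closed walks at $t$. Any $I$ in a terminal class satisfies (i). Suppose (ii) fails for $I$. If $p,p'$ are walks from $t$ to the same vertex, then $I+p-p'$ meets $I$, and so $I+p$ meets $I+p'$. Hence
\[ K'_u := \bigcap\{ I+p \ :\ p \text{ a walk from } t \text{ to } u \} \]
is convex for all $u$ in the component of $t$. Put $K'_u:=K_u$ for the other vertices.

Let $e$ be an edge from $u$ to $u'$ in the component of $t$, with label $\pi$. For every walk $p$ from $t$ to $u'$ we have $K'_u\subseteq I+p-e$. Thus $\pi_*(K'_u)\subseteq K'_{u'}$. Conversely, let $b\in K'_{u'}$. For every walk $p$ from $t$ to $u$ we have $b\in I+p+e$, so the convex set $\{b\}-e$ meets $I+p$. Therefore it meets $K'_u$, and $b\in\pi_*(K'_u)$. So $(K'_u)$ is a system with $K'_t\subseteq I$. This contradicts minimality and proves Claim~3.

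\medskip
\textbf{Claim 4.} \emph{$|K_t|=1$ for every $t\in M(A)$.}

Otherwise take $I$ and $p$ from Claim 3(ii). Among the closed walks $z$ at $t$ with $I+z\subseteq I$, choose one for which
\[ \cU := \{ UE_z \ :\ U\subseteq S_t \} \]
has the least size. Repeating $z$ preserves both properties. So we may assume that $E:=E_z$ satisfies $EE=E$ and that $Y-z-z=Y-z$ for all $Y\subseteq K_t$.

Put $J:=I+p-z$. Then $J-z=J$. Also $J\cap I=\emptyset$, since $I+p$ does not meet $I+z$. By (i) there is a closed walk $q$ with $J+q=I$. For
\[ v:=z+p-z \quad\text{and}\quad v':=-z+q+z \]
we obtain $I+v\subseteq J$ and $J+v'\subseteq I$.

Let $\cL:=\{LE^{-1} : L\subseteq S_t\}$. Both $\cU$ and $\cL$ contain $\emptyset$ and $S_t$ and are closed under unions, so they are lattices. Consider the order-reversing maps
\[ \alpha\colon\cU\to\cL,\ U\mapsto U^cE^{-1}, \qquad \beta\colon\cL\to\cU,\ L\mapsto L^cE. \]
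Since $\alpha(U)^c=\{a : aE\subseteq U\}$ and $U$ is a union of sets $aE$, we have $\beta\alpha(U)=U$. Symmetrically $\alpha\beta(L)=L$. Thus $\alpha$ is an anti-isomorphism, and $|\cU|=|\cL|$.

Taking images under $E_v$ and $E_{v'}$ gives maps $\cU\to\cL$ and $\cL\to\cU$ that preserve unions. We have $I+v+v'\subseteq I$ and $E_{v+v'}=EE_vE_{v'}$. By the choice of $z$, the composite $\cU\to\cL\to\cU$ is therefore surjective. Hence both maps are lattice isomorphisms.

Let $\vec U$ consist of the join irreducible elements of $\cU$ followed by its meet irreducible elements. Define $\vec L$ from $\cL$ in the same way. The join irreducibles of $\cU$ and $\cL$ have the form $aE$ and $aE^{-1}$, respectively, and $\alpha$ exchanges the two kinds of irreducibles. Since $|S_t|\leq n$, both $\vec U$ and $\vec L$ have length at most $2n$ and so are lists. Claim~1 for $v$ and $v'$ yields
\[ \sigma_t(\vec U)\leq\sigma_t(\vec L)\leq\sigma_t(\vec U). \]
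Next, $\vec U^cE^{-1}$ is a rearrangement of $\vec L$. It is contained in $\vec U^c$ because $UE=U$ for all $U\in\cU$. So Claim~1 for $-z$ and (c) yield
\[ \sigma_t(\vec U^c)\leq\sigma_t(\vec L)\leq\sigma_t(\vec U^c). \]
Hence $\sigma_t(\vec U)=\sigma_t(\vec U^c)$, and $\vec U$ is balanced by (a) and (b).

In particular, every join irreducible $U\in\cU$ has $U^c\in\cU$. Then $U^cE=U^c$, and so $UE^{-1}\subseteq U$. By taking unions, the last inclusion holds for all $U\in\cU$. Thus $a\in(aE)E^{-1}\subseteq aE$ for all $a\in S_t$, and then $aE^{-1}\subseteq(aE)E^{-1}\subseteq aE$. So $E$ is an equivalence relation.

The classes of $E$ are the atoms of $\cU=\cL$, and $E_v$ permutes them. By Claim~1 this permutation preserves a linear order, so it is the identity. Hence $aE_v=(aE)E_v=aE$ for all $a\in S_t$, and $E_v$ is reflexive. Claim~2 now gives $I\subseteq I+v\subseteq J$. This contradicts $I\cap J=\emptyset$ and proves Claim~4.

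\medskip
For $t\in M(A)$ write $K_t=\{\varphi_t\}$, and put $h(t):=\varphi_t(f|_{S_t})$. Let $u\in M(R^\A)$ and $\psi\in K_u$. Then $h(u^{\pr_i})=\psi(f\circ\pr_i|_{S_u})$ for every $i$. So $(h(u^{\pr_1}),\dots,h(u^{\pr_k}))$ is the result of applying the polymorphism $\psi$ to the tuples $f(r)\in R^\C$ for $r\in S_u$. It lies in $R^\C$, and $h\colon\HH(\A)\to\C$ is the homomorphism required in~\eqref{it:least}.
\end{proof}

It follows that $\A$ and $\B$ sandwich a finite structure of bounded width iff $\HH(\A)\to\B$. For finite $\A,\B$ this can be checked by exhaustive search. In particular, a finite sandwich with a majority or near-unanimity polymorphism always yields a tractable sandwich of size at most $2^{2^{3n^2}}$, although the latter need not have such a polymorphism itself.

\section{Boolean and majority sandwiches}\label{sec:sharp}

To see how far the bound can be improved, we use some special scales. A \emph{maximal intersecting family} $\cF$ on a finite nonempty set $S$ is an upward closed family of subsets that contains exactly one of $U,U^c$ for each $U\subseteq S$. We assume $\{0,1\}\subseteq A$ and keep $n=|A|$.

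\begin{lemma}\label{lem:families}
There are scales $0^*,1^*\in M(A)$ with the following property. For every maximal intersecting family $\cF$ on a set $S$ there is a scale $t_\cF$ with support $S$ such that $t_\cF^\pi=a^*$ whenever $\pi\colon S\to A$ has image $\{0,1\}$ and $\pi^{-1}(a)\in\cF$.
\end{lemma}

\begin{proof}
Choose real numbers $\mu(U)$ for $U\in\cF$ that are linearly independent over $\mathbb Q$ and increase with $U$, such that $\mu(S)>4n$ and $1<\mu(U)<2$ for $U\neq S$. Put $\mu(U^c):=-\mu(U)$. Let $t_\cF$ assign to a list $\vec U$ the sign of $\sum_i\mu(U_i)$. Then (a)--(c) hold. In a partition with two blocks put the member of $\cF$ first, and order the other partitions arbitrarily.

Let $\pi$ and $a$ be as in the statement. For the preimage of a list in $\{0,1\}$, the sum is $i\mu(S)+j\mu(\pi^{-1}(a))$, where the integers $i,j$ depend only on the list and on $a$, and $|j|\leq2n$. Its sign is that of $i$ if $i\neq0$ and that of $j$ otherwise. So $t_\cF^\pi$ depends only on $a$.
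\end{proof}

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item\label{it:four} If a Boolean $\A$ and any $\B$ sandwich a finite structure of bounded width, then they sandwich one of size at most $4$.
\item\label{it:foursharp} There are Boolean $\A,\B$ that sandwich a structure of bounded width of size $4$ but no smaller one.
\item\label{it:lower} For every $n\geq2$ there are $\A$ of size $n$ and a finite $\B$ with a majority polymorphism such that $\A\to\B$ and every finite sandwiched structure of bounded width has at least $2^{\binom{n-1}{\lceil n/2\rceil}}$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
For~\eqref{it:four} we define a structure $\QQ(\A)$ on $\{0,1,0^*,1^*\}$; compare~\cite[Theorem 6]{Br19}. Each nonempty $S\subseteq R^\A$ and each maximal intersecting family $\cF$ on $S$ contribute one tuple to $R^{\QQ(\A)}$. Its $i$-th entry is $a$ if $\pr_i(S)=\{a\}$. Otherwise it is $a^*$ for the $a$ with $\{r\in S : r_i=a\}\in\cF$.

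By Lemma~\ref{lem:families} we have $\QQ(\A)\to\HH(\A)$. Conversely, lists of length one are never balanced. So every scale $t$ determines a maximal intersecting family $\{U : \sigma_t(U)=1\}$ on $S_t$. Map $\delta_a$ to $a$, and map any other $t\in M(A)$ to the $a^*$ with $\sigma_t(\{a\})=1$. This is a homomorphism $\HH(\A)\to\QQ(\A)$. Homomorphically equivalent structures have the same $\CSP$, so $\QQ(\A)$ can replace $\HH(\A)$ in Theorem~\ref{thm:hull}.

For~\eqref{it:foursharp}, let
\begin{align*}
\A &:= (\{0,1\},\ \{0\},\ \neq,\ \{100,010,001\}),\\
\D &:= (\{0,1\},\ \{0\},\ \neq,\ \{100,010,001,111\}),\\
\B &:= (\{0,1\},\ \{0\},\ \neq,\ \{0,1\}^3\setminus\{000\}).
\end{align*}
The unary relation of $\QQ(\A)$ is $\{0\}$. Up to rearrangement, its binary relation consists of $01$ and $0^*1^*$, and its ternary relation consists of
\[ 100,\quad 1^*0^*0,\quad 1^*0^*0^*,\quad 0^*0^*0^*. \]
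So there is exactly one homomorphism $\QQ(\A)\to\B$, namely $0,1^*\mapsto0$ and $1,0^*\mapsto1$.

Suppose a sandwiched $\C$ of bounded width has at most $3$ elements, and let $h\colon\QQ(\A)\to\C$. Then $h(0^*)=h(1)$ or $h(1^*)=h(0)$. In both cases $0\mapsto h(0)$, $1\mapsto h(0^*)$ is a homomorphism $\D\to\C$. Hence $\QQ(\D)\to\C\to\B$. But $\QQ(\D)$ contains the tuples $0^*1^*$, $0^*0^*0^*$ and $1^*1^*1^*$. The last one arises from the set $S$ of all four triples and the family of its subsets that contain $111$. Thus $\QQ(\D)\not\to\B$, a contradiction.

For~\eqref{it:lower}, let $A:=\{0,\dots,n-1\}$. For each $U\subseteq A$ let $R_U^\A$ be the graph of the characteristic function $\chi_U\colon A\to\{0,1\}\subseteq A$. Let $B$ be the set of maximal intersecting families on $A$, and let $\cF_a:=\{U : a\in U\}$. Define
\[ R_U^\B := \{(\cF,\cF_1) : U\in\cF\}\cup\{(\cF,\cF_0) : U\notin\cF\}. \]
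Then $a\mapsto\cF_a$ is a homomorphism $\A\to\B$. Taking the sets that belong to at least two of three given families is a majority polymorphism of $\B$.

Let $\C$ be a finite sandwiched structure of bounded width, and let $h$ be a composite homomorphism $\HH(\A)\to\C\to\B$. For $t\in M(A)$ the pair $(t,t^{\chi_U})$ lies in $R_U^{\HH(\A)}$. Hence $U\in h(t)$ iff $h(t^{\chi_U})=\cF_1$.

For $\cF\in B$ and $U\neq\emptyset,A$, the scale $t_\cF^{\chi_U}$ is $1^*$ if $U\in\cF$ and $0^*$ otherwise. So whether $U\in h(t_\cF)$ is determined by whether $U\in\cF$, through a rule that depends neither on $U$ nor on $\cF$. The rule is not constant, because $h(t_\cF)$ contains exactly one of $U,U^c$. Therefore $\cF\mapsto h(t_\cF)$ is injective, and $|C|\geq|B|$.

Finally, for each subset of $\{1,\dots,n-1\}$ of size $\lceil n/2\rceil$, choose either the set or its complement in $A$. The chosen sets intersect pairwise and so extend to a member of $B$. Different choices give different members, which yields the stated bound.
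\end{proof}

So the optimal bound in terms of $n$ lies between $2^{2^{n-O(\log n)}}$ and $2^{2^{3n^2}}$.

\section{Near-unanimity sandwiches}\label{sec:nu}

An operation $\nu$ of arity $k\geq3$ is a \emph{near-unanimity} operation if $\nu(x,\dots,x,y,x,\dots,x)=x$ for every position of $y$. Majority operations are the case $k=3$. Barto~\cite{Ba13} proved that it is decidable whether a given finite structure has a near-unanimity polymorphism. For sandwiches we encode a homotopy problem. The idea that such polymorphisms force contractibility is familiar from posets~\cite{LZ97}.

Let $\A$ have domain $\{0,1,2\}$ and the relations
\begin{align*}
Z^\A &:= \{0\}, \qquad P_i^\A := A\setminus\{i\} \quad (i=0,1,2),\\
R^\A &:= \{(y,y',x_1,\dots,x_4) : y=y'=0 \Rightarrow x_1=x_2=x_3=x_4\}.
\end{align*}
Let $K$ be a finite simplicial complex with vertex set $V\supseteq\{0,1,2\}$ that contains the edges $01$, $12$ and $20$. These edges form a loop $\gamma$ in the geometric realization $|K|$. Add a new element $z$ to $V$, and write $\bar z:=0$ and $\bar v:=v$ for $v\in V$. Let $\B_K$ have domain $V\cup\{z\}$ and the relations
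\begin{align*}
Z^{\B_K} &:= \{z\}, \qquad P_i^{\B_K} := \{x : \bar x\in P_i^\A\} \quad (i=0,1,2),\\
R^{\B_K} &:= \{(y,y',x_1,\dots,x_4) : y=y'=z \Rightarrow \{\bar x_1,\dots,\bar x_4\}\in K\}.
\end{align*}
The map that sends $0$ to $z$ and fixes $1,2$ is a homomorphism $\A\to\B_K$.

\begin{theorem}\label{thm:nu}
The following are equivalent:
\begin{enumerate}
\item\label{it:null} $\gamma$ is null-homotopic in $|K|$,
\item\label{it:fin} $\A,\B_K$ sandwich a finite structure with a near-unanimity polymorphism,
\item\label{it:any} $\A,\B_K$ sandwich a structure of any cardinality with a near-unanimity polymorphism.
\end{enumerate}
Given $K$, it is undecidable whether these conditions hold. When they hold, the least size of a structure as in~\eqref{it:fin} is not bounded by any computable function of $|B_K|$.
\end{theorem}

\begin{proof}
For $\eqref{it:null}\Rightarrow\eqref{it:fin}$, view $|K|$ as a subset of $\mathbb R^V$ by barycentric coordinates. By assumption there is a continuous map $h$ from the standard triangle with vertices $0,1,2$ to $|K|$ that is the identity on the boundary. The map
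\[ \eta(x) := h\left(\frac{x}{x(0)+x(1)+x(2)}\right) \]
is uniformly continuous on $\{x\in[0,1]^3 : \max_i x(i)=1\}$ and invariant under positive scaling. So we can choose an integer $N\geq1$ such that all $x,x'$ in
\[ C := \{x\in\{0,\dots,N\}^3 : \max_i x(i)=N\} \]
with $\|x-x'\|_\infty\leq1$ satisfy $\|\eta(x)-\eta(x')\|_\infty<1/|V|$. Put $c:=(N,0,0)$ and define $\C$ by
\begin{align*}
Z^\C &:= \{c\}, \qquad P_i^\C := \{x\in C : x(i)=0\},\\
R^\C &:= \{(y,y',x_1,\dots,x_4) : y=y'=c \Rightarrow \|x_i-x_j\|_\infty\leq1 \text{ for all } i,j\}.
\end{align*}
Sending $0,1,2$ to $(N,0,0),(0,N,0),(0,0,N)$ gives $\A\to\C$.

Let $g(c):=z$. For $x\neq c$, let $g(x)\in V$ be a vertex at which $\eta(x)$ has its largest coordinate. In every case the coordinate of $\eta(x)$ at $\overline{g(x)}$ is at least $1/|V|$. Clearly $g$ preserves $Z$, and it preserves each $P_i$ because $h$ is the identity on the boundary. Consider a tuple in $R^\C$ with $g(y)=g(y')=z$. Then $y=y'=c$, so by the choice of $N$ the point $\eta(x_1)$ has a positive coordinate at each $\overline{g(x_i)}$. These vertices therefore form a face. Hence $g\colon\C\to\B_K$ is a homomorphism.

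Define an operation of arity $k:=12N$ on $\{0,\dots,N\}$ by
\[ \nu(u_1,\dots,u_k) := \max\{ j\in\{0,\dots,N\} : u_l\geq j \text{ for at least } 4j-2 \text{ indices } l \}. \]
It is a near-unanimity operation, and we let it act on triples coordinatewise. Among any $k$ elements of $C$, at least $4N$ have the entry $N$ in the same coordinate. So $\nu$ preserves $C$. Being idempotent, it also preserves $Z^\C$ and each $P_i^\C$.

Now apply $\nu$ to $k$ tuples from $R^\C$, and suppose the result starts with $c,c$. The value of $\nu$ is $0$ only if at most one argument is nonzero. Looking at coordinates $1$ and $2$, we see that at most two of the tuples have $y\neq c$ and at most two have $y'\neq c$. So in all but four of the tuples the entries $x_1,\dots,x_4$ are at pairwise distance at most $1$. It remains to check that
\[ u_l\leq v_l+1 \text{ for all but at most four } l \quad\Rightarrow\quad \nu(u)\leq\nu(v)+1. \]
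If $\nu(u)=j\geq1$, then $v_l\geq j-1$ for at least $4j-6=4(j-1)-2$ indices, and so $\nu(v)\geq j-1$. Thus $\nu$ preserves $R^\C$, and~\eqref{it:fin} holds.

The implication $\eqref{it:fin}\Rightarrow\eqref{it:any}$ is trivial. For $\eqref{it:any}\Rightarrow\eqref{it:null}$, let $\A\xrightarrow{f}\C\xrightarrow{g}\B_K$, and let $\nu$ be a $k$-ary near-unanimity polymorphism of $\C$. Define
\[ \varphi\colon A^k\to V,\quad (a_1,\dots,a_k)\mapsto \overline{g(\nu(f(a_1),\dots,f(a_k)))}. \]
Then $\varphi$ maps $(P_i^\A)^k$ into $P_i^\A$ for each $i$. In particular $\varphi(a,\dots,a)=a$.

Suppose $x_1,\dots,x_4\in A^k$ agree outside of the positions $i$ and $j$. Let $y,y'\in A^k$ have the entry $1$ at position $i$ and $j$, respectively, and $0$ elsewhere. At every position the entries of $y,y',x_1,\dots,x_4$ form a tuple in $R^\A$. Further $g(\nu(f(y)))=g(f(0))=z$, and likewise for $y'$. Hence $\varphi(x_1),\dots,\varphi(x_4)$ form a face of $K$.

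For $0\leq i,j\leq k$, define $a^{ij}\in A^k$ by
\[ a^{ij}_l := \begin{cases} 0 & \text{if } l\leq i,\\ 1 & \text{if } i<l\leq j,\\ 2 & \text{otherwise.}\end{cases} \]
The tuples at the corners of the unit square $[i-1,i]\times[j-1,j]$ agree outside of the positions $i$ and $j$. Cut each unit square along a diagonal. Then $(i,j)\mapsto\varphi(a^{ij})$ is a simplicial map from the triangulated square $[0,k]^2$ to $K$.

On the side $j=0$ this map runs from $2$ to $0$ within the edge $20$. On the side $i=k$ it is constant. On the side $j=k$ it runs from $0$ to $1$ within the edge $01$, and on the side $i=0$ from $1$ to $2$ within the edge $12$. So its restriction to the boundary is homotopic to $\gamma$, and~\eqref{it:null} follows.

By the Novikov--Boone theorem it is undecidable whether a given edge loop in a finite simplicial complex $K_0$ is null-homotopic (see~\cite{St}). Attach a triangulated annulus to $K_0$ by gluing one boundary circle along the loop, and let the other boundary circle be a triangle on new vertices $0,1,2$. The resulting complex $K$ deformation retracts to $K_0$, and $\gamma$ is homotopic to the given loop. Hence~\eqref{it:null} is undecidable.

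Finally, suppose there were a computable bound on the least size in~\eqref{it:fin}. Then we could decide~\eqref{it:fin} by listing the sandwiched structures up to that size and testing each for a near-unanimity polymorphism by~\cite{Ba13}. This contradiction completes the proof.
\end{proof}

Note that $\max$ is a semilattice polymorphism of $\A$. So every pair $\A,\B_K$ sandwiches a structure of bounded width of size $3$, however large its near-unanimity sandwiches have to be.

\section{Summary}

For finite $\A,\B$, the existence of a finite sandwich of bounded width is decidable, and the least size of one is at most doubly exponential in $|A|$. The existence of a sandwich with a near-unanimity polymorphism of unspecified arity is undecidable already for $|A|=3$. Our proof of the latter needs unbounded arities and three elements, so two cases are left unsettled.

\begin{problem}
Is it decidable whether finite $\A,\B$ with $|A|\geq3$ sandwich a finite structure with a majority polymorphism?
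\end{problem}

\begin{problem}
Is it decidable whether a Boolean $\A$ and a finite $\B$ sandwich a finite structure with a near-unanimity polymorphism?
\end{problem}

\end{document}
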